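\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\sfh}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}

\title{Asymptotically Sharp Number of LTI Filters for DREM to Preserve\\ Persistent Excitation of Regressors With Bounded RMS Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi and Ortega showed that the dynamic regressor extension and mixing (DREM) estimator with $q+1$ generic LTI filters preserves \emph{persistent excitation} (PE) of a smooth $q$-dimensional regressor whose derivatives satisfy a rank condition. We remove the rank condition and determine how many filters are then needed. Consider the regressors of dimension $q\ge2$ that are PE on windows of length $T$, have a ratio at most $\kappa>1$ between their upper and lower excitation levels, and have root-mean-square (RMS) bandwidth at most $\Omega$ on each window. For fixed $q$ and $\kappa$, and $\Omega T\to\infty$, the least order of an LTI extension that makes the DREM determinant PE for all of them is
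$$
\frac{q-1}{q}\,\frac{\Omega T}{\pi}+O\big(\sqrt{\Omega T\ln(\Omega T)}\big).
$$
If the determinant must eventually stay bounded away from zero, the same formula holds without the factor $(q-1)/q$. Both values are attained by explicit banks of first-order filters with complex conjugate poles. Each lower bound comes from a \emph{single} smooth regressor that defeats all LTI extensions of the given order, so a generic choice of poles does not help. We also show that, when the rank condition does hold, \emph{any} $q$ distinct stable first-order filters preserve PE.
\end{abstract}

\noindent\textbf{Index Terms:} parameter estimation, persistent excitation, regressor extension, adaptive control.

\section{Introduction}

Let a constant vector $\theta\in\rea^q$, with $q\ge2$, be related to the measured signals $y(t)\in\rea$ and $\phi(t)\in\rea^q$ by the linear regression equation (LRE)
\begin{equation}\label{lre}
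y(t)=\phi^\top(t)\theta,\qquad t\ge0 .
\end{equation}
For bounded $\phi$, the gradient estimator of $\theta$ is globally exponentially stable (GES) exactly when $\phi$ is PE \cite{SB}. This means that there are $T>0$ and $\delta>0$ with
\begin{equation}\label{pe}
G(t):=\int_t^{t+T}\phi(s)\phi^\top(s)\,ds\ge\delta I_q,\qquad\forall t\ge0 .
\end{equation}

The DREM estimator \cite{ABOP} filters \eqref{lre} and forms $q$ scalar equations, whose common regressor is a determinant. It is GES exactly when this determinant is PE, so one needs to know whether the filters preserve \eqref{pe}. For the time-varying filters of Kreisselmeier they always do \cite{AUKV}. For linear time-invariant (LTI) filters the closest result is that of Yi and Ortega \cite{YO}, which needs a rank condition on the derivatives of $\phi$ in addition to PE.

The purpose of this note is to treat the LTI case without that condition. We keep only a bound $\Omega$ on the RMS bandwidth of $\phi$ and a bound on the spread of its excitation levels. Every bounded PE regressor with bounded derivative has such bounds. It turns out that no number of filters depending only on $q$ is enough. The number needed in the worst case is proportional to $\Omega T$, and we find the constant of proportionality as $\Omega T\to\infty$.

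\emph{Notation.} The open right half-plane is $\com_{>0}$, the imaginary unit is $\ii$, the conjugate transpose is $(\cdot)^\sfh$, and $p:=d/dt$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L_2$. Convolution is denoted by $*$. For a scalar function $f$ we put $\hat f(z):=\int f(s)e^{-zs}ds$. Signals defined on $[0,\infty)$ are extended by zero.

\section{LTI Regressor Extensions and DREM}

This section recalls the estimator and what is known about its excitation.

\subsection{Extension and mixing}

Following Lion \cite{LIO}, apply to \eqref{lre} the filters $\lambda_j/(p+\lambda_j)$, $j=1,\dots,\ell$, with distinct $\lambda_j\in\com_{>0}$ and zero initial conditions. We call this a \emph{bank}. It produces the extended LRE $Y=\Phi\theta$, where the $j$-th row of $\Phi(t)\in\com^{\ell\times q}$ is
\begin{equation}\label{row}
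\lambda_j\int_0^t e^{-\lambda_js}\phi^\top(t-s)\,ds .
\end{equation}
More generally, an \emph{LTI extension of order $\ell$} is a system
\begin{equation}\label{ext}
\dot X=AX+b\,\phi^\top,\qquad X(0)=0,\qquad \Phi=CX,
\end{equation}
where $A\in\rea^{\ell\times\ell}$ is Hurwitz, $b\in\rea^\ell$, and $C$ is any complex matrix with $\ell$ columns. The signal $Y$ is obtained from $y$ in the same way. A bank of $\ell$ filters has order $\ell$ if the set of the $\lambda_j$ is closed under conjugation, and order at most $2\ell$ otherwise.

As in \cite{YO}, the mixing step multiplies $Y=\Phi\theta$ by $\mathrm{adj}\{\Phi^\sfh\Phi\}\Phi^\sfh$. This gives $\mathcal Y_N=\Delta_N\theta$, with
\begin{equation}\label{del}
\Delta_N(t):=\det\{\Phi^\sfh(t)\Phi(t)\}.
\end{equation}
The scalar gradient estimators with gains $\gamma_j>0$ then have the errors
\begin{equation}\label{err}
\tilde\theta_j(t)=\tilde\theta_j(0)\exp\Big(-\gamma_j\int_0^t\Delta_N^2(s)\,ds\Big),\qquad j=1,\dots,q,
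\end{equation}
and they are GES if and only if $\Delta_N$ is PE \cite{ABOP,YO}.

\subsection{Known conditions for excitation}

The influence of the LTI operators on convergence was studied in \cite{ABOBB} for the identification of linear systems with periodic inputs. For general regressors, Yi and Ortega obtained the following from the theory of Luenberger observers in \cite{BA}.

\begin{proposition}[{\cite[Proposition 3]{YO}}]\label{pro1}
Let $\phi$ be bounded and use a bank with $\ell=q+1$. For almost all choices of the $\lambda_j$ the following hold.
\begin{itemize}
\item[\bf P1] If the Gramian of $\phi$ on some bounded interval is positive definite, then $\Delta_N(t)>0$ for all sufficiently large $t$.
\item[\bf P2] Let $\phi$ satisfy \eqref{pe} and be smooth with bounded derivatives. Suppose there are $\delta_c,L_H>0$ such that every interval $[t,t+T)$ contains a closed interval of length $\delta_c$ on which
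\begin{equation}\label{rank}
\phi_H^\top\phi_H\ge L_H^{-1}I_q,\qquad \phi_H:=\big[\,\phi\ \ \dot\phi\ \cdots\ \phi^{(q-1)}\big].
\end{equation}
Then $\Delta_N$ is PE.
\end{itemize}
\end{proposition}

Statement \textbf{P1} gives no bound that is uniform in time. Condition \eqref{rank} requires all $q$ directions to be excited at the same instant, so it excludes regressors that visit them one after another. Other work obtains PE by leaving the LTI class, with time-varying filters \cite{AUKV} or with additional nonlinear dynamics \cite{KRABO}. Our proofs do not use these results or Proposition~\ref{pro1}.

\section{A Class of Regressors and a Bank of Filters}

We replace \eqref{rank} by an upper bound on how fast the regressor varies.

\begin{definition}\rm
Let $T,\Omega>0$ and $\kappa>1$. The class $\calr(T,\Omega,\kappa)$ consists of the locally absolutely continuous $\phi:[0,\infty)\to\rea^q$ such that, for some $\delta>0$ and all $t\ge0$,
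\begin{equation}\label{class}
\delta I_q\le G(t)\le\kappa\delta I_q,\qquad
\int_t^{t+T}\dot\phi(s)\dot\phi^\top(s)\,ds\le\Omega^2G(t).
\end{equation}
\end{definition}

Members of the class are bounded, since $\phi$ and $\dot\phi$ have bounded $\mathcal L_2$ norms on windows of length $T$. If $\phi$ satisfies \eqref{pe}, $|\phi|\le M$ and $|\dot\phi|\le L$, then it belongs to the class with $\kappa=M^2T/\delta$ and $\Omega=L\sqrt{T/\delta}$. Thus the hypotheses of \textbf{P2}, without \eqref{rank}, already place $\phi$ in such a class.

For $\Omega T>1$ define
\begin{equation}\label{par}
\beta:=\Omega T,\qquad m:=\lceil(q+2)\ln\beta\rceil,\qquad h:=\sqrt{m/\beta}.
\end{equation}
Given $W>0$, consider the bank
\begin{equation}\label{bank}
\lambda_j=\frac{m+2\pi\ii j}{W},\qquad j\in\mathbb Z,\quad \frac{2\pi|j|}{W}\le(1+10h)\Omega .
\end{equation}
It is closed under conjugation, so its order equals its number of filters. It is a damped, continuous-time version of the classical frequency-sampling filters \cite{BIT}. We will see that its state determines, up to a small error, the low-frequency part of the input over the last $W$ units of time.

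\section{Main Result}

\begin{proposition}\label{main}
Fix $q\ge2$ and $\kappa>1$. There is $\beta_0=\beta_0(q,\kappa)$ such that the following hold for $\calr=\calr(T,\Omega,\kappa)$ whenever $\beta=\Omega T\ge\beta_0$.
\begin{itemize}
\item[\bf M1] The bank \eqref{bank} with $W=(1-\frac1q+3h)T$ has at most $\frac{q-1}{q}\frac{\beta}{\pi}+5\sqrt{m\beta}$ filters, and it makes $\Delta_N$ PE for every $\phi\in\calr$.
\item[\bf M2] The bank \eqref{bank} with $W=(1+3h)T$ has at most $\frac{\beta}{\pi}+5\sqrt{m\beta}$ filters, and it gives $\inf_{t\ge2T}\Delta_N(t)>0$ for every $\phi\in\calr$.
\item[\bf M3] Every bank that satisfies
\begin{equation}\label{muntz}
\re\lambda_j\ge\frac2T\quad\forall j,\qquad \sum_{j=1}^\ell\frac{\re\lambda_j}{|\lambda_j|^2+\Omega^2}\ge6T
\end{equation}
also gives $\inf_{t\ge2T}\Delta_N(t)>0$ for every $\phi\in\calr$.
\end{itemize}
Conversely, the following hold for every $\beta=\Omega T>0$.
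\begin{itemize}
\item[\bf M4] If $1\le\ell\le\frac{q-1}{q}\frac\beta\pi-4q$, there is a smooth $\phi\in\calr$, with each derivative bounded, such that every LTI extension of order at most $\ell$ gives
$$
\liminf_{t\to\infty}\frac1t\int_0^t\Delta_N^2(s)\,ds=0 .
$$
In particular, $\Delta_N$ is not PE.
\item[\bf M5] If $1\le\ell\le\frac\beta\pi-4q$, there is a smooth $\phi\in\calr$, with each derivative bounded, such that every LTI extension of order at most $\ell$ gives $\liminf_{t\to\infty}\Delta_N(t)=0$.
\end{itemize}
Let $\ell_{\rm PE}$ and $\ell_+$ be the least orders of an LTI extension that ensures, for all $\phi\in\calr$, that $\Delta_N$ is PE and that $\liminf_{t\to\infty}\Delta_N(t)>0$, respectively. Then, as $\beta\to\infty$,
\begin{equation}\label{law}
\ell_{\rm PE}=\frac{q-1}{q}\,\frac\beta\pi+O\big(\sqrt{\beta\ln\beta}\big),\qquad
\ell_+=\frac\beta\pi+O\big(\sqrt{\beta\ln\beta}\big).
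\end{equation}
\end{proposition}

\begin{proof}
Formula \eqref{law} follows from \textbf{M1}, \textbf{M2}, \textbf{M4} and \textbf{M5}. The proof of \textbf{M1}--\textbf{M3} has three steps, which rest on the four lemmas of the Appendix. A low-pass version $\psi$ of $\phi$ is still PE. The matrix $\Phi$ has full rank whenever $\psi$ is exciting within the memory of the bank. Finally, $\psi$ is recurrently exciting on windows shorter than $T$ by a factor close to $(q-1)/q$. The converse statements are proved afterwards by a construction.

Rescaling time, we take $T=1$, so that $\beta=\Omega$.

\medskip\noindent\emph{Proof of \textbf{M1}--\textbf{M3}.}
Rescaling $\phi$, we also take $\delta=1$. Here and in the Appendix, ``for large $\Omega$'' means for $\Omega$ above a threshold that depends only on $q$ and $\kappa$. From \eqref{par},
\begin{equation}\label{rel}
h\Omega=m/h=\sqrt{m\Omega},\qquad h\ge\Omega^{-1/2},\qquad e^{-m}\le\Omega^{-q-2},
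\end{equation}
and $m\to\infty$, $mh\to0$ as $\Omega\to\infty$. Put
$$
\Omega_1:=(1+h)\Omega,\qquad \Omega_2:=(1+10h)\Omega,\qquad W:=\alpha+3h,
$$
where $\alpha=1-1/q$ for \textbf{M1}, and $\alpha=1$ for \textbf{M2} and \textbf{M3}. For large $\Omega$, the number of filters in \eqref{bank} is at most
$$
\frac{\Omega_2W}{\pi}+1\le\frac{\alpha\Omega}{\pi}+\frac{13+30h}{\pi}\,h\Omega+1\le\frac{\alpha\Omega}{\pi}+5\sqrt{m\Omega}.
$$

\emph{Step 1: smoothing.} Define $k:=k_0w$, where
\begin{equation}\label{ker}
k_0(r):=\frac{1-\cos(\Omega_1r)}{\pi\Omega_1r^2},\qquad
w(r):=\begin{cases}\cos^{2m}\big(\frac{\pi r}{2h}\big),&|r|\le h,\\ 0,&|r|>h.\end{cases}
\end{equation}
The kernel $k$ is even, continuous, nonnegative and supported in $[-h,h]$. It is used only in the analysis. Let
$$
\psi:=k*\phi,\qquad \Gamma(a,a'):=\int_a^{a'}\psi(s)\psi^\top(s)\,ds .
$$
Lemma~\ref{lem2} shows that, for large $\Omega$,
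\begin{equation}\label{psipe}
\Gamma(t,t+1)\le\kappa I_q,\qquad \Gamma(t,t+1+h)\ge\frac{h^2}{4}I_q,\qquad\forall t\ge0 .
\end{equation}

\emph{Step 2: from $\psi$ to $\Phi$.} Let $\varepsilon:=h^{2q+1}/(16\kappa)^q$. We claim that, for large $\Omega$, there is $c>0$ such that for all $a\ge0$
\begin{equation}\label{imp}
\Gamma(a,a+W-2h)\ge\varepsilon I_q\quad\Longrightarrow\quad\Delta_N(a+W-h)\ge c^{2q}.
\end{equation}
Set $t=a+W-h$, take a unit vector $v\in\com^q$, and let $u(s):=\phi^\top(t-s)v$ for $s\ge0$. By \eqref{row}, the entries of $\Phi(t)v$ are $\lambda_j\hat u(\lambda_j)$. By \eqref{class},
$$
\|u\|_*:=\sup_{s\ge0}\int_s^{s+1}|u|\le\sqrt\kappa .
$$
For $r\ge h$ we have $(k*u)(r)=\psi^\top(t-r)v$. As $r$ runs over $[h,W-h]$, the time $t-r$ runs over $[a,a+W-2h]$, an interval of length at most $2$. So the premise of \eqref{imp} gives $r\in[h,W-h]$ with $|(k*u)(r)|\ge\sqrt{\varepsilon/2}$. Since $|\lambda_j|\ge1$, Lemma~\ref{lem4} yields
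$$
\sqrt{\varepsilon/2}\le K|\Phi(t)v|+6\sqrt\kappa\,\Omega^{-q},
$$
with $K$ independent of $a$, $v$ and $\phi$. By \eqref{rel}, $\sqrt\varepsilon\ge(16\kappa)^{-q/2}\Omega^{-(2q+1)/4}$, and $(2q+1)/4<q$. Hence, for large $\Omega$, the last term is at most half of the left-hand side. Every singular value of $\Phi(t)$ is then at least $c:=\sqrt{\varepsilon/8}/K$, which proves \eqref{imp}.

\emph{Step 3: the exciting windows.} For \textbf{M2} and \textbf{M3} we have $W-2h=1+h$ and $\varepsilon\le h^2/4$. By \eqref{psipe}, the premise of \eqref{imp} holds for every $a\ge0$. Thus $\Delta_N(t)\ge c^{2q}$ for all $t\ge1+2h$, which proves both statements.

For \textbf{M1} we have $W-2h=1-1/q+h$. By Lemma~\ref{lem3}, every interval $[t,t+2]$ contains a point $a$ for which the premise holds. Hence every interval $[t,t+3]$ contains an instant at which $\Delta_N\ge c^{2q}$. Since $\phi$ is bounded, so are $\Phi$ and $\dot\Phi$, and $\Delta_N$ is globally Lipschitz. Therefore $\int_t^{t+4}\Delta_N^2$ has a positive lower bound independent of $t$, which is \textbf{M1}.

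\medskip\noindent\emph{Proof of \textbf{M4} and \textbf{M5}.}
Let $\alpha=1-1/q$ for \textbf{M4} and $\alpha=1$ for \textbf{M5}, and put $t_j:=(j-1)/q$. Norms and inner products of $1$-periodic functions are taken over one period.

\emph{Step 1: spaces of slow signals.} There are $\Omega'<\Omega$ and finite-dimensional spaces $E_1,\dots,E_q$ of smooth, real, $1$-periodic functions such that
\begin{equation}\label{dim}
\dim E_j\ge\frac{\alpha\Omega}{\pi}-1\ge\ell+4q-1,\qquad \|\dot f\|\le\Omega'\|f\|\quad\forall f\in E_j .
\end{equation}
For \textbf{M5}, take the trigonometric polynomials of degree at most $n$, where $n$ is the largest integer with $2\pi n<\Omega$.

For \textbf{M4}, let $n$ be the largest integer with $n\pi/\alpha<\Omega$, and choose $\Omega'\in(n\pi/\alpha,\Omega)$. On $[0,\alpha]$, the span of $\sin(l\pi s/\alpha)$, $l=1,\dots,n$, satisfies $\|\dot f\|\le(n\pi/\alpha)\|f\|$. Approximate these $n$ functions in the Sobolev space $H_0^1(0,\alpha)$ by smooth functions with compact support in $(0,\alpha)$. If the approximation is close enough, the new span has dimension $n$ and satisfies the inequality with $\Omega'$. Shift it by $j/q$ and extend it $1$-periodically, with zero on the rest of the period, to obtain $E_j$. In this case every member of $E_j$ vanishes on $[t_j,t_{j+1}]+\mathbb Z$.

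\emph{Step 2: one periodic pattern for each rational filter.} Enumerate as $(A_\nu,b_\nu)$, $\nu\ge1$, all pairs of order $\ell$ with rational entries and $A_\nu$ Hurwitz. Starting from $\eta_0=0$, we choose $\eta_\nu=\mathrm{col}(\eta_{\nu,1},\dots,\eta_{\nu,q})$ one component at a time. We require $\eta_{\nu,j}\in E_j$, $\|\eta_{\nu,j}\|=1$, and
\begin{itemize}
\item[(i)] $\int_0^\infty e^{A_\nu s}b_\nu\,\eta_{\nu,j}(t_j-s)\,ds=0$;
\item[(ii)] $\langle\eta_{\nu,j},f\rangle=\langle\dot\eta_{\nu,j},\dot f\rangle=0$ whenever $f$ is a component of $\eta_{\nu-1}$ or an earlier component of $\eta_\nu$.
\end{itemize}
Conditions (i) and (ii) are at most $\ell+2(2q-1)$ homogeneous real linear equations. By \eqref{dim} they have a nonzero solution, which we normalize.

The periodic solution of $\dot X=A_\nu X+b_\nu\eta_\nu^\top$ is
$$
X_\nu(t):=\int_0^\infty e^{A_\nu s}b_\nu\,\eta_\nu^\top(t-s)\,ds .
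$$
By (i), its $j$-th column vanishes on $t_j+\mathbb Z$. For \textbf{M4} the input of that column is zero on $[t_j,t_{j+1}]+\mathbb Z$, so the column stays zero there. Thus $X_\nu(t)$ has a zero column at every $t$ for \textbf{M4}, and at every integer $t$ for \textbf{M5}.

\emph{Step 3: joining the patterns.} Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For $D\ge1$ let
$$
s_1:=0,\qquad s_\nu':=(\nu+1)(s_\nu+1),\qquad s_{\nu+1}:=s_\nu'+D,
$$
and define
$$
\phi(t):=\eta_\nu(t)\cos\vartheta\Big(\frac{t-s'_\nu}{D}\Big)+\eta_{\nu+1}(t)\sin\vartheta\Big(\frac{t-s'_\nu}{D}\Big),\qquad t\in[s_\nu,s_{\nu+1}].
$$
Then $\phi$ is smooth and equals $\eta_\nu$ on $[s_\nu,s'_\nu]$. The $E_j$ are finite-dimensional, so $\eta_\nu$ and each of its derivatives are bounded uniformly in $\nu$. Hence $\phi$ and each of its derivatives are bounded.

By (ii) and \eqref{dim}, for a constant angle $\vartheta_0$ the signal $\zeta=\eta_\nu\cos\vartheta_0+\eta_{\nu+1}\sin\vartheta_0$ satisfies
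$$
\int_t^{t+1}\zeta\zeta^\top=I_q,\qquad\int_t^{t+1}\dot\zeta\dot\zeta^\top\le\Omega'^2I_q,\qquad\forall t .
$$
On each unit window, $(\phi,\dot\phi)$ differs from $(\zeta,\dot\zeta)$, for one such $\zeta$, by $O(1/D)$. The constant does not depend on the window. Since $\kappa>1$ and $\Omega'<\Omega$, we can fix $D$ so large that \eqref{class} holds with $\delta=\kappa^{-1/2}$. Thus $\phi\in\calr$.

\emph{Step 4: every extension fails.} Take any extension \eqref{ext} of order at most $\ell$. Adding unused states, we may assume that its order is $\ell$. Choose a subsequence along which $(A_\nu,b_\nu)\to(A,b)$, and let $M:=\sup_t|\phi(t)|$. For $t\in[2s_\nu,s_\nu']$ and $0\le s\le s_\nu$ we have $\phi(t-s)=\eta_\nu(t-s)$. Therefore
$$
|X(t)-X_\nu(t)|\le2M\int_{s_\nu}^\infty|e^{As}b|\,ds+M\int_0^\infty|e^{As}b-e^{A_\nu s}b_\nu|\,ds .
$$
The right-hand side tends to zero along the subsequence, because the exponentials of all matrices near $A$ obey a common decaying bound.

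Now $\Delta_N$ is a polynomial in the entries of the bounded matrix $X$, and it vanishes when $X$ has a zero column. For \textbf{M5}, it follows that $\Delta_N$ tends to zero at the integers in these intervals, which proves the statement. For \textbf{M4}, it tends to zero uniformly on $[2s_\nu,s'_\nu]$. Since $\Delta_N$ is bounded and $2s_\nu/s'_\nu\to0$, the mean of $\Delta_N^2$ over $[0,s'_\nu]$ tends to zero along the subsequence.
\end{proof}

The next statement shows that the rank condition removes the dependence on $\Omega T$ altogether. It strengthens \textbf{P2} and covers the case $\ell=q$, which was left open in \cite[Remark 1]{YO}.

\begin{proposition}\label{pro3}
If $\phi$ satisfies the hypotheses of \textbf{P2}, then $\Delta_N$ is PE for every bank with $\ell\ge q$ filters.
\end{proposition}

\begin{proof}
Adding rows to $\Phi$ cannot decrease \eqref{del}, so let $\ell=q$. Suppose that $\Delta_N$ is not PE. Then there is a sequence of intervals of length $\delta_c$ on which \eqref{rank} holds and $\int\Delta_N^2\to0$. Shift them to $[0,\delta_c]$. By the Arzel\`a--Ascoli theorem, along a subsequence $\phi$ converges in $C^{q-1}$ to some $\phi_*$ and $\Phi$ converges uniformly to some $\Phi_*$. The limit $\phi_*$ satisfies \eqref{rank}, and $\det\Phi_*\equiv0$.

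Write the $j$-th row of $\Phi_*$ as $\lambda_jx_j^\top$, so that $\dot x_j=-\lambda_jx_j+\phi_*$. Let $P(z):=\prod_j(z+\lambda_j)$, expand $1/P(z)=\sum_j\mu_j/(z+\lambda_j)$, and put $\xi:=\sum_j\mu_jx_j$. The sum $\sum_j\mu_j(-\lambda_j)^n$ equals $0$ for $n\le q-2$ and $1$ for $n=q-1$. Hence
$$
\xi^{(n)}=\sum_j\mu_j(-\lambda_j)^nx_j\quad(0\le n<q),\qquad P(p)\xi=\phi_* .
$$
The vectors $x_j(t)$ are linearly dependent for each $t$, so the Wronskian of $\xi_1,\dots,\xi_q$ vanishes identically.

By a classical argument \cite{BOC}, these functions are then linearly dependent on a subinterval. Indeed, let $n$ be the least index for which the Wronskian of $\xi_1,\dots,\xi_n$ vanishes identically. If $n=1$, then $\xi_1\equiv0$. Otherwise, on some subinterval $\xi_n$ solves the linear differential equation with fundamental system $\xi_1,\dots,\xi_{n-1}$.

So $v^\top\xi\equiv0$ on a subinterval, for a constant nonzero $v\in\com^q$. Applying $P(p)$ gives $v^\top\phi_*\equiv0$ there, contrary to \eqref{rank}.
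\end{proof}

\begin{remark}
Condition \eqref{rank} cannot simply be deleted from \textbf{P2}. A bank of $q+1$ complex filters has order at most $2q+2$. By \textbf{M4}, if $\frac{q-1}{q}\frac{\Omega T}{\pi}\ge6q+2$, one smooth PE regressor defeats \emph{all} such banks. By \eqref{err}, a nonzero estimation error then admits no exponentially decaying bound. In contrast, the $q$ time-varying filters of Kreisselmeier preserve PE for every value of $\Omega T$ \cite{AUKV}.
\end{remark}

\begin{remark}
With enough filters, neither \eqref{rank} nor genericity is needed. Let $\phi$ be PE and bounded, with bounded derivative, and let $\mathcal K\subset\com_{>0}$ be compact. We have $\calr(T,\Omega,\kappa)\subset\calr(nT,\Omega,\kappa)$ for every integer $n\ge1$. So we may assume $\Omega T\ge\beta_0$ and $\re\lambda\ge2/T$ on $\mathcal K$. By \textbf{M3}, there is $\ell_0$ such that every choice of $\ell\ge\ell_0$ distinct $\lambda_j\in\mathcal K$ gives $\liminf_{t\to\infty}\Delta_N(t)>0$.
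\end{remark}

\begin{remark}
Real poles achieve the optimal order of growth. For $\Omega T\ge4$, any $\ell\ge15\,\Omega T$ distinct numbers in $[\Omega/2,2\Omega]$ satisfy \eqref{muntz}. We have not determined the best constant for real poles.
\end{remark}

\begin{remark}
The quantity $\Omega T/\pi$ is the classical number of degrees of freedom of a signal of bandwidth $\Omega$ and duration $T$ \cite{LP}, and the dimension count behind \eqref{dim} is standard in the theory of $n$-widths \cite{PIN}. The factor $(q-1)/q$ is particular to the present problem. It arises because PE of $\Delta_N$ requires full rank only recurrently.
\end{remark}

\begin{remark}
Statements \textbf{M1}--\textbf{M3} are asymptotic. The threshold $\beta_0$ given by the proof is very large, and the lower bound on $\Delta_N$ is very small, so they are not tuning rules. The true size of the second term in \eqref{law} remains open. We make no new claim under the interval excitation hypothesis of \textbf{P1}.
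\end{remark}

\section{An Illustrative Example}

The mechanism behind \textbf{M4} can be checked by hand for a fixed bank. Take $q=2$ and the values $\lambda_j=0.2,\,0.3,\,0.4$ used in the simulations of \cite{YO}. Let
$$
\xi(t):=\mathrm{col}\big(\max\{\sin t,0\}^5,\ \max\{-\sin t,0\}^5\big),\qquad
\phi:=(p+0.2)(p+0.3)(p+0.4)\,\xi .
$$
The regressor $\phi$ is $2\pi$-periodic and continuously differentiable. Neither component vanishes identically, and their product is zero. Its Gramian over a period is therefore diagonal and positive definite, so $\phi$ is PE.

Since $\xi$, $\dot\xi$ and $\ddot\xi$ vanish at $t=0$, the $j$-th row of $\Phi$ is exactly $\lambda_j\prod_{l\ne j}(p+\lambda_l)\xi^\top$. The second column of $\Phi$ is zero when $\sin t\ge0$, and the first is zero when $\sin t\le0$. Hence $\Delta_N\equiv0$, and the DREM estimate never moves, although the gradient estimator is GES. This regressor is tailored to one bank. The proof of \textbf{M4} runs through such patterns for a dense set of filters.

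\section*{Appendix}

Throughout, $T=\delta=1$, and the symbols are those of the proof of \textbf{M1}--\textbf{M3}. The function $k_0$ in \eqref{ker} is Fej\'er's kernel, with $\hat k_0(\ii\omega)=\max\{1-|\omega|/\Omega_1,0\}$. For $|\omega|\ge\Omega_2$ put
$$
d(\omega):=\Big(\frac{9h\Omega}{|\omega|-\Omega_1}\Big)^2 .
$$
Then $d\le1$ and $\int_{\Omega_2}^\infty d(\omega)\,d\omega=9h\Omega$.

\begin{lemma}\label{lem1}
For large $\Omega$,
\begin{equation}\label{k1}
k\le\Omega,\qquad\int k\le1,\qquad\int r^2k(r)\,dr\le\frac{2h}{\Omega},\qquad\int(k_0-k)\le\frac{4h}{\sqrt m}.
\end{equation}
Moreover, for $\sigma\ge0$ we have $|\hat k(\sigma+\ii\omega)|\le e^{\sigma h}$ for all $\omega$, and
\begin{equation}\label{k2}
|\hat k(\sigma+\ii\omega)|\le\Omega\,e^{\sigma h-2m}d(\omega),\qquad|\omega|\ge\Omega_2 .
\end{equation}
\end{lemma}

\begin{proof}
The first three bounds in \eqref{k1} follow from $k_0\le\Omega_1/(2\pi)$, $\int k_0=1$ and $r^2k_0(r)\le2/(\pi\Omega)$. Since $1-w(r)\le\min\{1,m\pi^2r^2/(4h^2)\}$,
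$$
\int(k_0-k)\le\frac{2}{\pi\Omega}\int\min\Big\{\frac1{r^2},\frac{m\pi^2}{4h^2}\Big\}dr=\frac{4\sqrt m}{h\Omega}=\frac{4h}{\sqrt m}.
$$
The bound $|\hat k|\le e^{\sigma h}$ follows from $\int k\le1$.

On $[-h,h]$, the function $w$ is a convex combination of the exponentials $e^{\ii l\pi r/h}$, $|l|\le m$. So $|w^{(2m)}|\le(m\pi/h)^{2m}=(\pi h\Omega)^{2m}$. It also vanishes to order $2m$ at $\pm h$. Integrating by parts $2m$ times gives $|\hat w(z)|\le2he^{\sigma h}(\pi h\Omega/|z|)^{2m}$ for $\re z=\sigma$. We also have
$$
\hat k(z)=\frac1{2\pi}\int_{-\Omega_1}^{\Omega_1}\Big(1-\frac{|\omega'|}{\Omega_1}\Big)\hat w(z-\ii\omega')\,d\omega' .
$$
For $|\omega|\ge\Omega_2$ it follows that $|\hat k(\sigma+\ii\omega)|\le(h\Omega_1/\pi)\,e^{\sigma h}(\pi/9)^{2m}d(\omega)^m$. This implies \eqref{k2}, because $\pi/9<1/e$.
\end{proof}

\begin{lemma}\label{lem2}
For large $\Omega$, every $\phi$ that satisfies \eqref{class} with $T=\delta=1$ satisfies \eqref{psipe}.
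\end{lemma}

\begin{proof}
Fix $t\ge0$ and a unit vector $v\in\rea^q$, and let $f:=v^\top\phi$. The $\mathcal L_2$ norm of $f$ on any unit interval is at most $\sqrt\kappa$. Since $\int k\le1$, Minkowski's inequality gives the upper bound in \eqref{psipe}.

For the lower bound, let $\chi(s)$ equal $\sin\frac{\pi(s-t)}{2h}$ on $[t,t+h]$, $1$ on $[t+h,t+1]$, $\cos\frac{\pi(s-t-1)}{2h}$ on $[t+1,t+1+h]$, and $0$ elsewhere. Then $|\dot\chi|\le\pi/(2h)$. Also, $\chi^2$ is the average of the indicator functions of the windows $[a,a+1]$, $a\in[t,t+h]$, with respect to the distribution function $\sin^2\frac{\pi(a-t)}{2h}$. Put $g:=\chi f$. Averaging \eqref{class} gives
$$
\|g\|\ge1,\qquad\|\chi\dot f\|\le\Omega\|g\| .
$$
The interval $J:=[t-h,t+1+2h]$ has length at most $2$, so $\int_Jf^2\le2\kappa$. With \eqref{rel},
$$
\|\dot g\|\le\Omega\|g\|+\frac{\pi\sqrt{2\kappa}}{2h}\le\Omega\|g\|\Big(1+\frac{3\sqrt\kappa\,h}{m}\Big).
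$$
By Plancherel's theorem and the Cauchy--Schwarz inequality, $\langle g,k_0*g\rangle\ge\|g\|^2-\|g\|\,\|\dot g\|/\Omega_1$. Together with the last bound in \eqref{k1}, this yields
\begin{equation}\label{gkg}
\langle g,k*g\rangle\ge h\|g\|^2\Big(\frac{1-3\sqrt\kappa/m}{1+h}-\frac4{\sqrt m}\Big).
\end{equation}

Since $k$ is even, we have the localization identity (familiar from mathematical physics, see \cite{LY})
$$
\langle\chi^2f,k*f\rangle-\langle g,k*g\rangle=\frac12\iint k(s-r)\big(\chi(s)-\chi(r)\big)^2f(s)f(r)\,ds\,dr .
$$
The integrand vanishes outside $J\times J$. By Young's inequality and \eqref{k1}, the right-hand side has modulus at most
$$
\frac12\Big(\frac{\pi}{2h}\Big)^2\,\frac{2h}{\Omega}\,2\kappa\le\frac{5\kappa h}{m}.
$$
As $m\to\infty$ and $\|g\|\ge1$, we conclude from \eqref{gkg} that $\langle\chi^2f,k*f\rangle\ge h\|g\|^2/2$ for large $\Omega$. On the other hand, $\langle\chi^2f,k*f\rangle\le\|g\|\,\|\chi\,(k*f)\|$. Hence $\int_t^{t+1+h}(k*f)^2\ge h^2/4$.
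\end{proof}

\begin{lemma}\label{lem3}
Let $h\le1/q$ and let \eqref{psipe} hold. Put $W_0:=1-1/q+h$ and $\varepsilon:=h^{2q+1}/(16\kappa)^q$. For every $t\ge0$ there is $a\in[t,t+2]$ with $\Gamma(a,a+W_0)\ge\varepsilon I_q$.
\end{lemma}

\begin{proof}
The interval $[t+1,t+2+h]$ is covered by at most $2/h$ of its subintervals of length $h$. By \eqref{psipe}, one of them, say $[a_0,a_0+h]$, has $\operatorname{tr}\Gamma(a_0,a_0+h)\ge h^3/8$. For $j=0,\dots,q-1$ define
$$
a_j:=a_0-j/q\in[t,t+2],\qquad S_j:=\Gamma(a_j,a_0+h)+\varepsilon I_q .
$$
Then $\det S_0\ge\varepsilon^{q-1}h^3/8$.

Suppose that the claim fails at every $a_j$. Then there are unit vectors $v_j$ with $v_j^\top\Gamma(a_j,a_j+W_0)v_j<\varepsilon$. Since $a_0+h\le a_j+W_0$, we get
\begin{equation}\label{small}
v_j^\top S_jv_j<2\varepsilon .
\end{equation}
For $j\le q-2$ the interval $[a_{j+1},a_j+W_0]$ has length $1+h$. So \eqref{psipe} gives $v_j^\top\Gamma(a_{j+1},a_j)v_j>h^2/4-\varepsilon$, and hence $v_j^\top S_{j+1}v_j>h^2/4$.

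Because $S_{j+1}\ge S_j>0$, all eigenvalues of $S_j^{-1}S_{j+1}$ are at least $1$. By the last inequality and \eqref{small}, the largest is at least $h^2/(8\varepsilon)$. Multiplying over $j$,
$$
\det S_{q-1}\ge\Big(\frac{h^2}{8\varepsilon}\Big)^{q-1}\det S_0\ge\frac{h^{2q+1}}{8^q}.
$$
However, $W_0\le1$ gives $S_{q-1}\le2\kappa I_q$, and by \eqref{small} this matrix has an eigenvalue below $2\varepsilon$. Thus $\det S_{q-1}<\varepsilon(2\kappa)^q=h^{2q+1}/8^q$, a contradiction.
\end{proof}

\begin{lemma}\label{lem4}
Let $\Omega$ be large. Consider either (a) the bank \eqref{bank} with $W\in[\frac12,2]$, or (b) a bank satisfying \eqref{muntz}, with $W:=1+3h$. There is $K>0$, depending only on $q$, $\Omega$ and the bank, such that every $u:[0,\infty)\to\com$ with $\|u\|_*<\infty$ satisfies
$$
|(k*u)(r)|\le K\max_j|\hat u(\lambda_j)|+6\,\Omega^{-q}\|u\|_*,\qquad\forall r\in[h,W-h].
$$
The maximum is over the filters of the bank.
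\end{lemma}

\begin{proof}
We use the elementary bounds $|k*u|\le\Omega\|u\|_*$, and $|\hat u(z)|\le2\|u\|_*$ for $\re z\ge1$.

\emph{Case (a).} Put $\sigma:=m/W\ge1$, $\omega_j:=2\pi j/W$ and $\lambda_j:=\sigma+\ii\omega_j$ for all $j\in\mathbb Z$. Expand the $W$-periodization of $k(x)e^{\sigma x}$ in its Fourier series, which converges absolutely by \eqref{k2}. Multiplying by $e^{-\sigma x}$ and using that $k$ is even, we get
$$
\sum_{l\in\mathbb Z}e^{-ml}k(x-lW)=\frac1W\sum_{j\in\mathbb Z}\hat k(\lambda_j)e^{-\lambda_jx}.
$$
Set $x=s-r$, multiply by $u(s)$ and integrate over $s\ge0$. The terms with $l<0$ vanish, because $r\le W-h$. This leaves
\begin{equation}\label{poisson}
(k*u)(r)+\sum_{l\ge1}e^{-ml}(k*u)(r+lW)=\frac1W\sum_{j\in\mathbb Z}\hat k(\lambda_j)e^{\lambda_jr}\hat u(\lambda_j).
\end{equation}
The sum over $l\ge1$ has modulus at most $2\Omega e^{-m}\|u\|_*$. On the right we use $\sigma(r+h)\le m$. By \eqref{k2}, the terms with $|\omega_j|>\Omega_2$ contribute at most
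$$
4\Omega e^{-m}\|u\|_*\sum_{|\omega_j|>\Omega_2}d(\omega_j)\le8\Omega e^{-m}\|u\|_*\Big(1+\frac{9h\Omega W}{2\pi}\Big)\le4\Omega^2e^{-m}\|u\|_*
$$
for large $\Omega$. The remaining $\ell$ terms belong to the bank, and they contribute at most $2\ell e^m\max_j|\hat u(\lambda_j)|$. By \eqref{rel} and \eqref{poisson}, the claim holds with $K=2\ell e^m$.

\emph{Case (b).} We use a Blaschke product, as in the usual proof of the M\"untz--Sz\'asz theorem \cite[Chapter 15]{RUD}. Assume first that $\hat u(\lambda_j)=0$ for all $j$, and let
$$
B(z):=\prod_{j=1}^\ell\frac{z-\lambda_j}{z+\bar\lambda_j-2}.
$$
The function $\hat u/B$ is holomorphic and bounded on $\re z\ge1$, and $|B|=1$ on $\re z=1$. The maximum principle for a half-plane gives $|\hat u(z)|\le2\|u\|_*|B(z)|$ for $\re z\ge1$.

Take $z=\sigma+\ii\omega$ with $\sigma:=m+1$ and $|\omega|\le\Omega_2$. For large $\Omega$ we have $|z-2|\le\sqrt2\,\Omega$, so $|z+\bar\lambda_j-2|^2\le3(|\lambda_j|^2+\Omega^2)$. Since $\re\lambda_j\ge2$,
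$$
\Big|\frac{z-\lambda_j}{z+\bar\lambda_j-2}\Big|^2=1-\frac{4m(\re\lambda_j-1)}{|z+\bar\lambda_j-2|^2}\le\exp\Big(-\frac{2m}{3}\,\frac{\re\lambda_j}{|\lambda_j|^2+\Omega^2}\Big).
$$
By \eqref{muntz}, $|B(z)|\le e^{-2m}$.

Now invert the Laplace transform $\hat k\hat u$ of $k*u$ on the line $\re z=\sigma$. Use the bound on $B$ for $|\omega|\le\Omega_2$ and \eqref{k2} elsewhere. For large $\Omega$ we have $\sigma(r+h)\le(m+1)(1+3h)\le m+2$, and hence
$$
|(k*u)(r)|\le\frac{\|u\|_*}{\pi}\,e^{\sigma(r+h)-2m}\big(2\Omega_2+18h\Omega^2\big)\le\Omega^2e^{-m}\|u\|_*\le\Omega^{-q}\|u\|_* .
$$

For general $u$, note that the exponentials $e^{-\lambda_js}$ are linearly independent on $[0,1]$. So there are bounded functions $\rho_1,\dots,\rho_\ell$, supported in $[0,1]$, with $\hat\rho_j(\lambda_l)=1$ for $l=j$ and $0$ otherwise. Applying the previous bound to $u-\sum_j\hat u(\lambda_j)\rho_j$ proves the claim with $K=(\Omega+1)\sum_j\|\rho_j\|_*$.
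\end{proof}

\end{document}
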